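# Gaussian Networks With One Destination: Computable Converse Bounds Are Polynomially Loose in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no algorithm bounds the capacity of all $N$-node Gaussian relay networks from above within a factor $N^{o(1)}$. For every algorithm that produces valid upper bounds there is a $c>0$, depending on the algorithm, with the following property. For all large $N$, some $N$-node network has capacity at most $N^{-c}$ nats, yet the algorithm never certifies a value below $1/50$. These networks have one source, one destination, four hops, single-antenna nodes, independent unit noises and rational gains of magnitude at most one. In particular, capacity cannot be computed within any polylogarithmic factor, whereas a polynomial factor is easy to obtain. A polynomial loss is also unavoidable for the largest common rate when every node is a source. The proof combines $\mathrm{MIP}^*=\mathrm{RE}$ with a converse that extracts a strategy for a nonlocal game from arbitrary nonlinear relay operations, even at polynomially small rates.

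## I. Introduction

In a wireless sensor network, many low-power nodes deliver data to one collector and act as relays for each other [2]. Butt, Caire and Müller [1] solved this problem for the linear finite-field deterministic model of [3], where the capacity region equals the cut-set region. They asked whether the capacity and distortion regions of the actual Gaussian network can be attained within a bounded performance gap.

For independent messages, an additive gap linear in the number $N$ of nodes is known [3], [4]. Such a gap says little about a large network of weak transmitters. If all gains are at most one, a single-antenna collector receives at most $\frac12\log(1+N^2)$ nats per channel use, which is far below the gap. In this regime the useful guarantee is multiplicative.

The cut-set bound is within a factor $2\Delta(\Delta+1)$ of the single-source capacity, where $\Delta$ is the maximum degree [3]. For two-hop diamond networks, Niesen and Diggavi [8] obtained a factor polylogarithmic in $N$, and a constant factor in the symmetric case. It is natural to hope that some better bound, or some better deterministic model, does as well on all networks.

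The closest negative results concern additive gaps. A linear gap to the cut-set bound is necessary [5], [6]. The recent paper [7] constructs a Gaussian relay network whose capacity is a noncomputable number. It also shows that the best additive error of an algorithm has order $N$ in general, and order $\log N$ for gains of magnitude at most one. Additive errors of these orders are compatible with an approximation within a polylogarithmic factor.

We rule out every subpolynomial factor for computable upper bounds, already on four-hop networks. The worst-case ratio of such a bound to capacity is at least $N^c$ for some $c>0$ that depends on the bound. Within a fixed sound axiom system, one exponent applies to all provable bounds together. We do not know whether one exponent applies to all algorithms.

We use two results on nonlocal games: the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [9] and parallel repetition for entangled projection games [10]. The main difficulty is that a code operating at a polynomially small fraction of the target rate need not resemble an optimal code. We therefore make the first hop so weak that its noise smooths every relay map. The Jacobians of the smoothed maps obey a Frobenius-norm bound, which comes from the power constraint, and a nuclear-norm bound, which comes from a second weak hop. After a low-rank correction, they define measurements for the game.

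Several ingredients have precedents. Auxiliary noisy observations and Gaussian smoothing are used in the relay converses of [6], [11]. Our nuclear-norm bound is a relative of the Fisher information bounds in [12], and the treatment of the last hop is close to the cut argument in [8]. Testing many questions at once, and controlling collisions of projected answers, are ideas from hardness of approximation [13], [14].

## II. Review of the Gaussian model and of nonlocal games

A Gaussian network is a directed acyclic graph on $\{1,\dots,N,d\}$ with rational gains $h_{i,j}$. Node $j$ receives
$$y_j[t]=\sum_i h_{i,j}\,x_i[t]+z_j[t],$$
where the noises are independent standard Gaussians. Nodes $1,\dots,N$ hold independent uniform messages for the destination $d$. Each transmitted symbol depends on the node's message and its past received symbols. Every node has average power at most one, the average being over time, messages and noise. The capacity region is the closure of the set of rate vectors achievable with vanishing error probability. Logarithms are natural unless a base is shown.

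Capital letters $X,Y,Z$ denote blocks of length $n$. For a random vector $V\in\mathbb R^n$ we put $\|V\|^2=\mathbb E|V|^2/n$. If $Z$ is standard Gaussian and independent of $(V,\Theta)$, then
$$h(V+Z\mid\Theta)-h(Z)\le \tfrac n2\log(1+\|V\|^2)\le\tfrac n2\|V\|^2. \tag{1}$$
For square matrices, $\tau$ is the trace divided by the dimension, and
$$|A|=(A^{\mathsf T}A)^{1/2},\qquad \|A\|_1=\tau(|A|),\qquad \|A\|_2^2=\tau(A^{\mathsf T}A).$$
A *projective measurement* is a family of orthogonal projections with sum $I$.

In a two-player game, a referee draws $\omega$ uniformly from a finite set $\Omega$. It sends questions $u_1(\omega),u_2(\omega)$ to the players and accepts if their pair of answers lies in a finite set $V_\omega$. The entangled value $\mathrm{val}^*$ is the supremum of the winning probability over local measurements on a shared finite-dimensional quantum state. In a *projection game*, the questions and the first player's answer determine the only acceptable answer of the second player.

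**Fact 1** ([9]). *There is an algorithm that maps a Turing machine $\mathsf M$ to a game $G_0$ with the following properties.*

1. *If $\mathsf M$ halts, there are projective measurements $\{P^u_a\}_a$ on a common finite-dimensional space such that, for every $\omega$, the projections $P^{u_1(\omega)}_a$ and $P^{u_2(\omega)}_b$ commute, and their product is zero unless $(a,b)\in V_\omega$.*
2. *If $\mathsf M$ does not halt, then $\mathrm{val}^*(G_0)\le1/2$.*

The first property is the existence of a perfect synchronous oracularizable strategy; see also [15, Sec. 1]. By doubling the dimension we may take the projections to be real.

**Fact 2** ([10]). *For every $\eta>0$ there is a $\beta>0$ such that every projection game $G$ with $\mathrm{val}^*(G)\le1-\eta$ satisfies $\mathrm{val}^*(G^{\otimes l})\le2^{-\beta l}$ for all $l\ge1$. Here $G^{\otimes l}$ consists of $l$ independent copies played in parallel, all of which must be won.*

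## III. Main result

Let $C$ denote the largest rate of node 1 when all other rates are zero. A *four-hop network* consists of node 1, three layers of relays and $d$, with links only between consecutive layers and with rational gains in $[-1,1]$.

A *bounding procedure* is an algorithm that, given a network, prints a finite or infinite list of rational numbers, each at least $C$. We write $U$ for the infimum of the list. This covers any upper bound that can be evaluated to arbitrary precision, and any effective hierarchy of such bounds. The running time is unrestricted.

**Theorem 1.** *For every bounding procedure on four-hop networks there is a $c>0$ such that, for all sufficiently large $N$, some four-hop network on $\{1,\dots,N,d\}$ satisfies*
$$0<C\le N^{-c}\qquad\text{and}\qquad U\ge 1/50 .$$

The proof rests on the following reduction, established in Sections IV and V.

**Proposition 1.** *From a Turing machine $\mathsf M$ and an integer $k\ge1$ one can compute a finite, possibly empty, list $\mathcal L(\mathsf M,k)$ of four-hop networks with the following properties.*

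*(a) Each network has at most $2^{\kappa k}$ nodes, and its nonzero gains have magnitude at least $2^{-\kappa k}$, where the positive integer $\kappa$ is computable from $\mathsf M$. Every node has a path to $d$.*

*(b) If $\mathsf M$ halts, some network in the list has $C>1/50$.*

*(c) If $\mathsf M$ does not halt, there is a $c'>0$ such that, for all large $k$, every network in the list satisfies*
$$I(X;Y_d)\le n\,2^{-c'k}. \tag{2}$$
*This holds for every block length $n$, every input $X$ of node 1 with $\|X\|\le1$, and all admissible relay maps, even if the relays use independent private randomness.*

*Proof of Theorem 1.* Given $\mathsf M$, consider all pairs $(k,N)$ with $N\ge2^{\kappa k}$. For each pair, pad the networks of $\mathcal L(\mathsf M,k)$ to size $N$ with isolated nodes. Run the bounding procedure on all these networks, interleaving the computations. Stop when, for some pair $(k,N)$, every network in the list has received a bound below $1/50$.

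By (b), this search never stops if $\mathsf M$ halts. The set of non-halting machines is not recursively enumerable, so the search also fails to stop for some non-halting $\mathsf M$. For this machine, every pair $(k,N)$ has a network with $U\ge1/50$. Take $k=\lfloor\kappa^{-1}\log_2N\rfloor$. By (a), (c) and Fano's inequality, that network has $0<C\le2^{-c'k}\le N^{-c'/(2\kappa)}$ for large $N$. ∎

**Corollary 1.** *Let $g(N)\ge1$ be a computable rational-valued function with $\log g(N)=o(\log N)$. No algorithm returns, for every four-hop network, a rational $\widehat C$ with $C/g(N)\le\widehat C\le g(N)\,C$.*

*Proof.* Otherwise $U=g(N)\widehat C$ would be a valid bound with $U\le g(N)^2C$, contradicting Theorem 1. ∎

For example, all polylogarithmic factors are excluded, and so is a factor of order $N^{1/\log\log N}$.

**Corollary 2.** *Fix a sound formal system whose theorems are recursively enumerable and in which capacity bounds can be expressed. There is one $c>0$ such that, for all large $N$, some four-hop network of size $N$ has $C\le N^{-c}$, while the system proves no bound $C\le q$ for it with rational $q<1/50$.*

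*Proof.* Apply Theorem 1 to the procedure that enumerates all proofs and prints the bounds they establish. ∎

The theorem also gives a gap in power. Multiplying all power constraints by $P\ge1$ multiplies $C$ by at most $P$, since a code for the stronger network can be run for a fraction $1/P$ of the time. The networks of Theorem 1 therefore still have capacity at most $N^{-c/2}$ after all powers are multiplied by $N^{c/2}$.

In the other direction, a polynomial factor is elementary. Let $h$ be the largest number such that some path from 1 to $d$ has all its gains at least $h$ in magnitude. Consider the cut formed by the nodes reachable from 1 through gains of magnitude above $h$. This cut, together with time sharing along the path, gives
$$\frac1{2N}\log(1+Nh^2)\le C\le\frac N2\log(1+N^2h^2).$$
The two sides differ by a factor of at most $N^3$.

## IV. From games to a matrix problem

### A. The game

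Let $G_0$ be the game of Fact 1. If some $V_\omega$ is empty, then $\mathsf M$ does not halt, and we let $\mathcal L(\mathsf M,k)$ be empty. Otherwise define a projection game $G_1$ by the usual oracularization. The first player receives $\omega$ and answers with a pair in $V_\omega$. The second receives $(i,u_i(\omega))$ for a uniform $i\in\{1,2\}$, and must return the $i$-th entry of that pair.

**Lemma 1.** *If $\mathsf M$ does not halt, then $\mathrm{val}^*(G_1)\le1-10^{-3}$.*

*Proof.* Take a strategy with state $\psi$ and losing probability $\eta<10^{-3}$. By dilation we may assume that it is projective. Let $S^\omega_a$ be the first player's projection for the event that the first entry is $a$. Let $T^{i,u}_b$ be the second player's projections. For each $i$ the conditional losing probability is at most $2\eta$, so
$$\mathbb E_\omega\sum_a\big|(S^\omega_a-T^{1,u_1(\omega)}_a)\psi\big|^2\le4\eta .$$

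Play $G_0$ as follows. The first player draws $\omega'$ uniformly subject to $u_1(\omega')=u_1(\omega)$ and measures $S^{\omega'}$. The second measures $T^{2,u_2(\omega)}$. By the triangle inequality,
$$\mathbb E\sum_a\big|(S^{\omega'}_a-S^\omega_a)\psi\big|^2\le16\eta.$$
The winning probability is $\mathbb E\sum_{(a,b)\in V_\omega}|T_b^{2,u_2(\omega)}S^{\omega'}_a\psi|^2$. With $S^\omega$ in place of $S^{\omega'}$, this expression is at least $1-2\eta$. Its square root is therefore at least $\sqrt{1-2\eta}-4\sqrt\eta>1/\sqrt2$, contradicting Fact 1. ∎

Put $K=2^k$. By Fact 2 there is an absolute integer $k_0$ such that $G=G_1^{\otimes k_0k}$ satisfies
$$\mathrm{val}^*(G)\le K^{-4}\quad\text{if }\mathsf M\text{ does not halt}. \tag{3}$$

In $G$, the first player receives a uniform $x\in\mathcal X=\Omega^{k_0k}$ and answers in a product set $\mathcal A_x$. We have $|\mathcal A_x|\le Q$, where $Q=q_0^{k_0k}$ and $q_0=\max_\omega|V_\omega|$. The second question $y$ is determined by $x$ and an independent uniform $\mathbf i\in\{1,2\}^{k_0k}$, and it contains $\mathbf i$. Given $y$, the question $x$ is uniform on a set $\Gamma(y)$. The required second answer $\pi_y(a)$ consists of the entries of $a$ selected by $\mathbf i$. We encode second answers injectively in $\mathbb F_2^\ell$, with $\ell=O(k)$. Here and below, implied constants may depend on $\mathsf M$.

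For $a,a'\in\mathcal A_x$ let $q(a,a')=\Pr_{\mathbf i}[\pi_y(a)=\pi_y(a')]$. Each copy of $G_1$ in which $a$ and $a'$ differ contributes a factor of at most $1/2$. Fix an integer $r\ge1$, independent of $k$, with $(1+q_02^{-r})^{k_0}\le\sqrt2$. Then
$$\sum_{a'\in\mathcal A_x}q(a,a')^r\le\sqrt K. \tag{4}$$
We set $\gamma=K^{1/(12r)}$, so that $\gamma^{3r}=K^{1/4}$ and $\gamma^2\le K^{1/4}$.

### B. The tests

Let $p$ be the least prime above $\max(K,|\mathcal X|)$. The set of *tests* is
$$\mathcal E=\mathcal X\times\{1,2\}^{k_0k}\times\mathbb Z_p^2\times\mathbb F_2^\ell .$$
For a test $e=(x_0,\mathbf i,\lambda,\lambda',\sigma)$, let $y$ be the question determined by $(x_0,\mathbf i)$. Number the elements of $\Gamma(y)$ from zero. For $l=1,\dots,K$, let $x_l$ be the element with number $((\lambda+l\lambda')\bmod p)\bm\od{}$ $|\Gamma(y)|$; that is, reduce $\lambda+l\lambda'$ first modulo $p$ and then modulo $|\Gamma(y)|$.

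Let $\mathbb E_e$ denote the uniform average over tests. Under it, $y$ has its distribution in $G$ and $\sigma$ is independent of the other variables. Given $y$, the $x_l$ are pairwise independent, and each takes any given value with probability at most $2/|\Gamma(y)|$.

Write $j=(x,a)$ for a pair with $a\in\mathcal A_x$. For a family $A=(A_j)$ of real square matrices of equal size, define
$$M_e(A)=\frac1K\sum_{l=1}^K\sum_{a\in\mathcal A_{x_l}}(-1)^{\sigma\cdot\pi_y(a)}A_{x_l,a}=\sum_jt_{e,j}A_j. \tag{5}$$
The coefficients $t_{e,j}$ are multiples of $1/K$, with $|t_{e,j}|\le1$ and $\sum_j|t_{e,j}|\le Q$.

**Lemma 2.** *If $\mathsf M$ halts, there are real projective measurements $\{P_{x,a}\}_a$ such that every $M_e(P)$ is an orthogonal matrix.*

*Proof.* In $G_1$, assign to the answer $(a,b)$ the projection $P^{u_1}_aP^{u_2}_b$ of Fact 1. In $G$, take tensor products. For $x\in\Gamma(y)$, the projections $\sum_{a:\pi_y(a)=b}P_{x,a}$ form a projective measurement that depends only on $y$. Hence all $K$ inner sums in (5) are the same signed sum of the projections of one measurement. ∎

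If $\mathsf M$ does not halt, the typical $M_e(A)$ is instead close to a matrix of low rank.

**Lemma 3.** *Suppose that $\mathsf M$ does not halt. Let $(A_j)$ be real $n\times n$ matrices, and put*
$$\alpha=\frac1{|\mathcal X|}\sum_j\big(\|A_j\|_1+\|A_j\|_2^2\big).$$
*There are orthogonal projections $\Pi_e$, depending measurably on $A$, such that*
$$\mathbb E_e\,\tau(\Pi_e)\le\frac{4\alpha}{\gamma},\qquad \mathbb E_e\,\|(I-\Pi_e)M_e(A)\|_2^2\le\frac{2\alpha+4}{\gamma^2}.$$

*Proof.* Put $L=K\gamma$. Let $\Lambda_x$ and $\Lambda'_x$ be the spectral projections of $\sum_a|A_{x,a}^{\mathsf T}|$ and $\sum_a|A_{x,a}|$, respectively, for the eigenvalues at most $L$. Both $\tau(I-\Lambda_x)$ and $\tau(I-\Lambda_x')$ are at most $L^{-1}\sum_a\|A_{x,a}\|_1$. Define
$$B_{x,a}=\Lambda_xA_{x,a}\Lambda_x',\qquad E_{x,a}=\Lambda_x|A_{x,a}^{\mathsf T}|\Lambda_x,\qquad F_{x,a}=\Lambda'_x|A_{x,a}|\Lambda'_x .$$

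For any matrix $S$,
$$S-\Lambda_xS\Lambda'_x=(I-\Lambda_x)S+\Lambda_xS(I-\Lambda'_x).$$
Apply this to each inner sum in (5). The rank of $M_e(A)-M_e(B)$ is at most $2nL^{-1}\sum_l\sum_a\|A_{x_l,a}\|_1$. Let $\Pi_e$ project onto its column space. Each $x_l$ has at most twice the uniform probability of taking any value in $\mathcal X$, so $\mathbb E_e\tau(\Pi_e)\le4K\alpha/L$. This is the first claim.

Since $(I-\Pi_e)M_e(A)=(I-\Pi_e)M_e(B)$, it remains to bound $\mathbb E_e\|M_e(B)\|_2^2$. The singular value decomposition of $A_j$ gives vectors $u_{j,i},v_{j,i}$ with
$$B_j=\sum_iu_{j,i}v_{j,i}^{\mathsf T},\qquad E_j=\sum_iu_{j,i}u_{j,i}^{\mathsf T},\qquad F_j=\sum_iv_{j,i}v_{j,i}^{\mathsf T}.$$
Expanding the trace and using $|\xi\zeta|\le(\xi^2+\zeta^2)/2$, we get
$$|\tau(B_j^{\mathsf T}B_{j'})|\le\tfrac12\big(\tau(E_jE_{j'})+\tau(F_jF_{j'})\big).$$
Averaging over $\sigma$ removes the pairs of answers with different projections. Thus $\mathbb E_e\|M_e(B)\|_2^2$ is at most the mean of
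$$\frac1{K^2}\sum_{l,l'}\ \mathbb E_e\sum_{\pi_y(a)=\pi_y(a')}\tau(E_{x_l,a}E_{x_{l'},a'}) \tag{6}$$
and the same expression with $F$ in place of $E$. All terms are nonnegative. We bound (6); the argument for $F$ is identical.

*Terms with $l\ne l'$.* Since $\sum_aE_{x,a}\preceq LI$, the matrices $E_{x,a}/L$ can be completed to a measurement. Let the players of $G$ share a maximally entangled state. The first player uses this measurement. The second draws $x'$ uniformly from $\Gamma(y)$, uses the measurement for $x'$, and answers with $\pi_y$ of the outcome. They win with probability at least
$$L^{-2}\,\mathbb E_{y,x,x'}\sum_{\pi_y(a)=\pi_y(a')}\tau(E_{x,a}E_{x',a'}).$$
The law of $(y,x_l,x_{l'})$ is at most four times the law of $(y,x,x')$. By (3), these terms contribute at most $4L^2K^{-4}\le4/\gamma^2$ to (6).

*Terms with $l=l'$.* These contribute at most
$$\frac2{K|\mathcal X|}\sum_x\sum_{a,a'}q(a,a')\,\tau(E_{x,a}E_{x,a'}).$$
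For $0\le q\le1$ we have $q\le\gamma^{-3}+\gamma^{3r}q^r$. Also,
$$\tau\Big(\big(\textstyle\sum_aE_{x,a}\big)^2\Big)\le L\sum_a\|A_{x,a}\|_1,\qquad \tau(E_jE_{j'})\le\tfrac12\big(\|A_j\|_2^2+\|A_{j'}\|_2^2\big).$$
Together with (4), these bound the sum over $a,a'$ by
$$K\gamma^{-2}\sum_a\|A_{x,a}\|_1+K^{3/4}\sum_a\|A_{x,a}\|_2^2 .$$
Since $K^{3/4}\le K\gamma^{-2}$, the contribution to (6) is at most $2\alpha/\gamma^2$. ∎

## V. A specific four-hop network

### A. Construction

Put $s=1/(QK)$ and $m=s^{-4}$. Choose weights
$$w_j\in\{1/Q,2/Q,\dots,1\}\quad\text{with}\quad\sum_{a\in\mathcal A_x}w_{x,a}^2\le4\ \text{ for every }x. \tag{7}$$
For each $j$ and each $i=1,\dots,m$, the network has a *listener* $(j,i)$ and a *forwarder* $(j,i)$. It also has one *tester* for each $e\in\mathcal E$.

Let $X$, $T_{j,i}$, $X_{j,i}$ and $X_e$ be the signals transmitted by node 1, the listeners, the forwarders and the testers. The received signals are
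$$\begin{aligned}
\text{listener:}\quad&Y_{j,i}=sX+Z_{j,i},\\
\text{forwarder:}\quad&Y'_{j,i}=w_jT_{j,i}+Z'_{j,i},\\
\text{tester:}\quad&Y_e=\sum_j\frac{t_{e,j}w_j}{ms}\sum_{i=1}^mX_{j,i}+Z_e,\\
\text{destination:}\quad&Y_d=\frac1{|\mathcal E|}\sum_eX_e+Z_d .
\end{aligned}$$
The list $\mathcal L(\mathsf M,k)$ contains this network for every choice of weights satisfying (7).

All gains are rational and at most one in magnitude. The number of nodes and the reciprocals of the nonzero gains are $2^{O(k)}$, with computable constants. For each $x$ there is a test with $\lambda'=0$ and $x_1=\dots=x_K=x$, so every node has a path to $d$. This proves Proposition 1(a).

### B. Direct part

Suppose that $\mathsf M$ halts, and take the projections $P_j$ of Lemma 2. Let $w_j$ be the smallest positive multiple of $1/Q$ with $w_j^2\ge\tau(P_j)$. Then $w_j\le\sqrt{\tau(P_j)}+1/Q$. Since $\sum_a\tau(P_{x,a})=1$, the triangle inequality gives (7).

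The relays act linearly on blocks whose length is the dimension of the $P_j$, with a delay of one block per layer:
$$T_{j,i}=\frac{P_jY_{j,i}}{\sqrt2\,w_j},\qquad X_{j,i}=\frac{P_jY'_{j,i}}{\sqrt2\,w_j},\qquad X_e=\frac{M_e(P)^{\mathsf T}Y_e}{\sqrt3}.$$
Let $X$ be standard Gaussian. The listeners use power at most $(1+s^2)/2<1$, and the forwarders use power at most $(1+s^2)/4+1/2<1$.

Tester $e$ receives $\frac12M_e(P)X$ plus Gaussian noise with covariance
$$I+\frac{3}{4ms^2}\sum_jt_{e,j}^2P_j\preceq2I,$$
where we used $\sum_j|t_{e,j}|P_j=I$. Its transmit power is therefore at most $(1/4+2)/3<1$.

Since $M_e(P)$ is orthogonal, the destination receives $X/(2\sqrt3)$ plus independent Gaussian noise with covariance at most $\frac53I$. The coding theorem for this memoryless vector channel, with the relay powers as additional cost constraints, gives
$$C\ge\tfrac12\log\big(1+\tfrac1{20}\big)>\tfrac1{50}.$$
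This proves Proposition 1(b).

### C. Converse

Suppose that $\mathsf M$ does not halt. Fix the weights, the block length $n$, the input $X$ and the relay maps. We allow each relay to see its whole received block before transmitting. Note that the forwarder signals $X_{j,i}$ are conditionally independent given $X$.

Introduce two auxiliary observations
$$W=X+\sqrt\gamma\,\Xi,\qquad W'=X+\sqrt\gamma\,\Xi',$$
where $\Xi,\Xi'$ are standard Gaussian vectors independent of everything else. They carry little information:
$$I(X;W,W')\le n/\gamma. \tag{8}$$
Put $\rho=s\sqrt\gamma$, so that $\rho^2\le1/2$. For each forwarder define
$$\mu_{j,i}=\mathbb E[X_{j,i}\mid X],\qquad A_{j,i}=\mathbb E[X_{j,i}Z_{j,i}^{\mathsf T}\mid X],\qquad \widehat A_{j,i}=\mathbb E[A_{j,i}\mid W'].$$

**Lemma 4.** *We have $\mathbb E\|A_{j,i}\|_2^2\le1$ and $\mathbb E\|A_{j,i}\|_1\le w_j$. Moreover, there is a deterministic function $g_{j,i}$ such that*
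$$\|g_{j,i}(sW)-\mu_{j,i}-\rho A_{j,i}\Xi\|\le\rho^2,\qquad \mathbb E\|A_{j,i}-\widehat A_{j,i}\|_2^2\le2\rho^2. \tag{9}$$

*Proof.* We drop the indices from $g$, $\mu$, $A$ and $Z$. Let $f(v)=\mathbb E[X_{j,i}\mid Y_{j,i}=v]$. For fixed $X$, expand $z\mapsto f(sX+z)$ as $\sum_{b\ge0}f_b(z)$, where $f_b$ is the component of Hermite degree $b$. Then
$$f_0=\mu,\qquad f_1(z)=Az,\qquad \sum_b\mathbb E|f_b(Z)|^2\le n,$$
where the expectation includes $X$. In particular, $\mathbb E\|A\|_2^2\le1$.

Define $g(v)=\mathbb Ef(v+\sqrt{1-\rho^2}\,Z)$. Mehler's formula gives
$$g(sW)=g(sX+\rho\Xi)=\sum_b\rho^bf_b(\Xi).$$
Orthogonality of the components yields the first inequality in (9).

Differentiating in $\Xi$ shows that the Jacobian satisfies
$$Dg(sW)=A+\sum_{b\ge2}\rho^{b-1}Df_b(\Xi).$$
The terms of this sum are orthogonal, and $n\,\mathbb E\|Df_b(\Xi)\|_2^2=b\,\mathbb E|f_b(\Xi)|^2$. Hence
$$\mathbb E\|Dg(sW)-A\|_2^2\le\max_{b\ge2}b\rho^{2b-2}=2\rho^2.$$
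The same bound holds with $W'$ in place of $W$. Since $\widehat A$ is the best mean-square estimate of $A$ from $W'$, the second inequality in (9) follows.

Finally, let $\widehat Z=\mathbb E[Z\mid X,X_{j,i}]$. The Gaussian maximum-entropy bound and the capacity of the link from listener to forwarder give
$$\tfrac n2\|\widehat Z\|^2\le-\tfrac n2\log(1-\|\widehat Z\|^2)\le I(Z;X_{j,i}\mid X)\le\tfrac n2w_j^2.$$
We have $A=\mathbb E[X_{j,i}\widehat Z^{\mathsf T}\mid X]$, and a rank-one matrix satisfies $\|uv^{\mathsf T}\|_1=|u||v|/n$. By convexity and Cauchy–Schwarz, $\mathbb E\|A\|_1\le\|X_{j,i}\|\,\|\widehat Z\|\le w_j$. ∎

We next show that a typical tester receives little information. Put $J_e=(h(Y_e)-h(Z_e))/n$.

**Lemma 5.** *We have $\mathbb E_eJ_e\le\varepsilon$, where $\varepsilon=(50+32\log(Q\gamma))/\gamma$.*

*Proof.* Define $\widehat A_j=(w_j/m)\sum_i\widehat A_{j,i}$. By Lemma 4 and convexity, both $\mathbb E\|\widehat A_j\|_1$ and $\mathbb E\|\widehat A_j\|_2^2$ are at most $w_j^2$. By (7), the quantity $\alpha$ of Lemma 3 for this family has mean at most 8. Write $\widehat M_e=M_e(\widehat A)$. Lemma 3 gives projections $\Pi_e$, which are functions of $W'$, with
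$$\mathbb E_e\mathbb E\,\tau(\Pi_e)\le32/\gamma,\qquad \mathbb E_e\mathbb E\|(I-\Pi_e)\widehat M_e\|_2^2\le20/\gamma^2. \tag{10}$$

Write the tester's observation as
$$Y_e=\sum_j\frac{t_{e,j}w_j}{ms}\sum_ig_{j,i}(sW)+V_e+Z_e,\qquad V_e=-\sqrt\gamma\,\widehat M_e\Xi+D_e ,$$
which defines $D_e$. This error term is the sum of three parts, each bounded using $\sum_j|t_{e,j}|w_j\le Q$.

- The differences $X_{j,i}-\mu_{j,i}$ are conditionally independent and centered given $X$. Their contribution has norm at most $Q/(s\sqrt m)=Qs$.
- The remainders in the first inequality of (9) contribute at most $Q\rho^2/s=Qs\gamma$.
- Replacing $A_{j,i}$ by $\widehat A_{j,i}$ contributes at most $\sqrt\gamma\,Q\sqrt2\rho=\sqrt2\,Qs\gamma$. Here we use the second inequality of (9) and the independence of $\Xi$ from $(X,W')$.

Thus $\|D_e\|\le4Qs\gamma\le4/\gamma$. Since $\Xi$ is independent of $W'$, we obtain $\|V_e\|\le5Q\sqrt\gamma$ and, from (10),
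$$\mathbb E_e\|(I-\Pi_e)V_e\|^2\le40/\gamma+32/\gamma^2. \tag{11}$$

Condition on $(W,W')$. This fixes $\Pi_e$ and the first term of $Y_e$. Let $n_e$ be the rank of $\Pi_e$. Apply (1) separately on the range and the kernel of $\Pi_e$. On the range, use
$$n_e\log(1+v/n_e)\le n_e\log(Q^2\gamma^2)+v/(Q^2\gamma^2),\qquad v\ge0.$$
Averaging over $(W,W')$ gives
$$\frac{h(Y_e\mid W,W')-h(Z_e)}n\le\mathbb E\tau(\Pi_e)\log(Q\gamma)+\frac{\|V_e\|^2}{2Q^2\gamma^2}+\frac12\|(I-\Pi_e)V_e\|^2 .$$
By data processing and (8), removing the conditioning adds at most $1/\gamma$. Now average over $e$ and use (10) and (11). ∎

It remains to show that the testers cannot pool their information through the last hop.

*Proof of Proposition 1(c).* For testers $e_1,\dots,e_\nu$, let $F$ be the set of distinct ones, and put $\overline X=|\mathcal E|^{-1}\sum_eX_e$. Data processing and subadditivity of entropy give
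$$I(X;X_F)\le h(Y_F)-h(Z_F)\le n\sum_{l=1}^\nu J_{e_l}.$$
By (1),
$$I(X;Y_d\mid X_F)\le\frac n2\Big\|\overline X-\frac1\nu\sum_{l=1}^\nu X_{e_l}\Big\|^2 .$$
Average both inequalities over independent uniform choices of $e_1,\dots,e_\nu$. The squared norm has mean at most $1/\nu$, because every tester has power at most one. By Lemma 5,
$$\frac1nI(X;Y_d)\le\nu\varepsilon+\frac1{2\nu}.$$
With $\nu=\lceil\varepsilon^{-1/2}\rceil$, the right side is at most $\frac32\sqrt\varepsilon+\varepsilon$. Since $\varepsilon=O(k/\gamma)$ and $\gamma=2^{k/(12r)}$, this is at most $\gamma^{-1/3}$ for large $k$. Hence (2) holds with $c'=1/(36r)$. ∎

## VI. Many sources and lossy transmission

Theorem 1 concerns one corner of the capacity region. A polynomial loss also occurs in the setting of [1], where every node injects data. Let $C_{\rm sym}$ be the largest $R$ such that $(R,\dots,R)$ lies in the capacity region.

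**Theorem 2.** *Consider a bounding procedure for $C_{\rm sym}$ on networks with rational gains in $[-1,1]$. There is a $c>0$, depending on the procedure, such that for all sufficiently large $N$ some network on $\{1,\dots,N,d\}$, with paths of at most five hops, satisfies $U\ge N^cC_{\rm sym}>0$.*

*Proof.* For $N\ge2^{4\kappa k}$, enlarge each network of $\mathcal L(\mathsf M,k)$ to size $N$ by adding sensors linked only to node 1, with gain one. Their number $N_0$ is at least $2^{3\kappa k}$. Every node has a path to $d$, so $C_{\rm sym}>0$.

Suppose that the original network has $C>1/50$. Divide time into three equal parts.

- In the first part, the new sensors take turns sending to node 1. Each obtains rate $(\log2)/(6N_0)$.
- In the second, node 1 forwards their data to $d$, at a total rate of at least $1/150$.
- In the third, each original node sends its own data along a path of at most four links, with one link active at a time. By Proposition 1(a), each obtains rate at least $2^{-3\kappa k}/48$.

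Hence $C_{\rm sym}\ge1/(150N_0)$.

If $\mathsf M$ does not halt, regard the messages of the relays as private randomness. The messages of the new sensors reach $d$ only through $X$. By (2) and Fano's inequality, $C_{\rm sym}\le2^{-c'k}/N_0$ for large $k$.

Repeat the search in the proof of Theorem 1, now with threshold $1/(150N_0)$. For some non-halting machine, every pair $(k,N)$ with $k$ large has a network with $U/C_{\rm sym}\ge2^{c'k}/150$. Taking $k=\lfloor(4\kappa)^{-1}\log_2N\rfloor$ completes the proof. ∎

The question in [1] about distortion is affected even before any correlation is introduced. Suppose that node 1 observes an i.i.d. unit-variance Gaussian source and the other nodes observe nothing. By the separation theorem, mean-squared distortion $D\in(0,1)$ requires $\log(1/D)/(2C)$ channel uses per sample. For every fixed $D$, this number cannot be computed within any factor covered by Corollary 1.

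## VII. Conclusions

For linear finite-field deterministic networks with one destination, the cut-set bound is exact. For Gaussian networks with one destination, every computable upper bound on capacity is off by a power of $N$ on some four-hop networks. Consequently, no deterministic model with computable capacity and a computable construction approximates all Gaussian networks within a polylogarithmic factor.

Three questions remain open. Our exponent depends on the bounding procedure, through the size of the game in Fact 1, and we do not know whether it can be made absolute. Two-hop diamond networks admit a polylogarithmic approximation [8] and four-hop networks do not, which leaves the case of three hops. Finally, our networks use specially designed signed gains, so the theorems do not cover gains generated by a geometric path-loss law.
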